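# How Many Line Parameters Does a Decentralised Stability Certificate for AC Grids Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralised frequency-domain stability conditions, each bus checks its own impedance against parameters attached to its lines. More parameters give less conservatism, and we determine the order of this trade-off. On a planar grid with $N$ buses and bounded degree, $O(\sqrt N)$ real parameters per line, chosen at each frequency and homotopy value, reproduce the centralised characteristic-loci condition exactly. On a square mesh of identical $RL$ lines with local loop gains at most 12, the number needed to certify all grids with sensitivity at most $\gamma$ along the homotopy is $\Theta(\min\{\sqrt N,\gamma\})$. The lower bound is a worst case over devices. It allows arbitrary local tests with full knowledge of the network, provided the parameters can be chosen continuously, as they can for strict linear matrix inequalities. Without planarity, order $\gamma^2/\log^2\gamma$ parameters per line can be necessary.

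## I. Introduction

An operator who connects thousands of inverters would like each of them to pass a test of its own, with stability of the grid as a consequence. Such tests reject some stable grids. The usual remedy is to give them more free parameters.

Hallinan and Lestas [1] apply this remedy to *extended subsystems*, each consisting of a bus and its incident branches. Their conditions use one network-wide parameter, then two parameters per line, and finally full multiplier blocks with twelve real parameters per line. A centralised condition on the characteristic loci is retained for frequencies where these fail. Unstable subsystems are treated in [2]. Other recent work optimises a common multiplier [3], [4] or combines criteria across frequency ranges [5].

However, the known limitations concern particular tests. The criterion of [6] cannot be relaxed for even one component, a standard nodal condition is in general not tight [7], and an infeasible semidefinite program excludes one class of multipliers [4]. None of these results rules out a different local test that matches the centralised condition with a few more parameters. We know of no earlier lower bound on the number required.

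This paper gives such a bound and a certificate that attains it.

- **An exact certificate.** On planar grids of bounded degree, local tests with $O(\sqrt N)$ parameters per line are equivalent to the centralised loci condition. The tests are linear in the parameters.
- **Dependence on the margin.** With bounded local loop gains and sensitivity at most $\gamma$, the count is $O(\gamma)$ on square meshes and $O(\gamma\log N)$ on planar grids of bounded degree.
- **A matching lower bound.** On a uniform square mesh, any local tests with continuously chosen parameters need $\Omega(\min\{\sqrt N,\gamma\})$ per line in the worst case. The same holds for bits if the tests imply the whole loci condition.
- **The role of planarity.** Some networks of degree four need $\Omega(\gamma^2/\log^2\gamma)$ continuously chosen parameters per line.

Our model is a real-valued version of proof labelling [8], [9]. Bounding the dimension of messages across a cut goes back to [10], [11], and our use of antipodal maps follows [12]. The wire crossing in Section V is the classical one with three adders [13]. The certificate combines nested dissection [14], [15] with inverse triangular factorisation [16]; sparse factorisation was applied to robust stability in [17]. We also use cut-off functions as in [18] and the layering of [19]. The main new ingredient is a family of stable meshes in which order $k^2$ device parameters must be compared across $O(k)$ lines, although the sensitivity is only $O(k)$.

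Sections II and III give the background and the grid model. Section IV states the results, Section V constructs the hard grids, and Section VI concludes. Longer proofs are in the Appendix.

## II. Mathematical Background

### A. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_1,e_2$ for the standard basis of $\mathbb R^2$. Proper, stable, real-rational matrices form the set $\mathbf{RH}_\infty$. The principal block submatrix of $H$ on an index set $\mathcal R$ is $H_{\mathcal R}$.

Let $F$ be a $2\times2$ block matrix with $\|F\|,\|F_{22}^{-1}\|\le c$, and let $S=F_{11}-F_{12}F_{22}^{-1}F_{21}$. By block inversion, $F$ is invertible if and only if $S$ is, and then

$$\|F^{-1}\|\le c+(1+c^2)^2\|S^{-1}\|. \tag{1}$$

### B. Antipodal Maps and Separators

**Theorem 1** (Borsuk–Ulam [20]). *Let $f$ be a continuous map from a sphere centred at the origin of an $m$-dimensional real normed space to $\mathbb R^{m'}$, where $m'<m$. Then $f(x)=f(-x)$ for some $x$.*

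A *separator* of a graph with nonnegative vertex weights is a vertex set whose complement splits into two mutually non-adjacent parts, each with at most $2/3$ of the total weight.

**Theorem 2** (Lipton–Tarjan [21]). *A planar graph with $N$ vertices has a separator with at most $\sqrt{8N}$ vertices. If it has a spanning tree of radius $\rho$, it has a separator with at most $2\rho+1$ vertices.*

## III. Grid Model

We use the impedance representation of [1]. The network is a connected graph with $N\ge2$ buses and maximum degree at most $\Delta$. In a common frame rotating at $\omega_0$, bus $i$ has a $2\times2$ impedance $Z_i(s)$ and line $il$ has a $2\times2$ admittance $Y_{il}(s)$.

The network admittance $Y_N$ has off-diagonal blocks $-Y_{il}$. Its diagonal blocks are the sums of the incident line and shunt admittances. With $Z_B=\oplus_iZ_i$, the grid is the negative-feedback interconnection of $Z_B$ and $Y_N$.

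The centralised loci condition of [1] at frequency $\omega$ is

$$\det\big(I+\tau Z_B(j\omega)Y_N(j\omega)\big)\ne0\qquad\text{for all }\tau\in[0,1]. \tag{2}$$

If $Z_B,Y_N\in\mathbf{RH}_\infty$ and (2) holds for every $\omega\in[0,\infty]$, the grid is stable by the Nyquist criterion.

From now on, fix the network and a frequency $\omega$. A *profile* is a list $Z=(Z_1,\dots,Z_N)$ of complex $2\times2$ matrices, representing the bus impedances at $j\omega$. Put $M(Z)=I+Z_BY_N$. Let $\mathcal Z(\kappa,\gamma)$ be the set of profiles with

$$\|Z_iY_{il}\|\le\kappa\ \text{ for all adjacent } i,l,\qquad \|M(\tau Z)^{-1}\|\le\gamma\ \text{ for all }\tau\in[0,1].$$

Thus $\kappa$ bounds the local loop gains, and $1/\gamma$ is a margin in (2). The set is closed under $Z\mapsto\tau Z$.

The *$n\times n$ mesh* has buses $\{1,\dots,n\}^2$ and lines between nearest neighbours. A network is *uniform* if it has no shunts and every line has the same admittance

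$$Y_\ell(s)=\begin{bmatrix}R+Xs/\omega_0&-X\\X&R+Xs/\omega_0\end{bmatrix}^{-1},\qquad R,X>0 .$$

## IV. Stability Framework

### A. Local Schemes

**Definition 1.** A *$(d,p)$-scheme* has a parameter $\theta_e\in\mathbb R^d$ on each line, a broadcast parameter $\theta_0\in\mathbb R^p$, and a test at each bus. The test at bus $i$ is an arbitrary condition on $Z_i$, $\theta_0$ and the parameters of the lines at $i$.

- The scheme *accepts* $Z$ if some choice of parameters passes all tests.
- It is *sound* if $M(Z)$ is invertible for every accepted $Z$.
- It *covers* a set $\mathcal Z$ if passing parameters can be chosen as a continuous function of $Z\in\mathcal Z$.

The tests may be designed for the given network and frequency, and the parameters may be computed centrally. A sound scheme verifies (2) by accepting $\tau Z$ for each $\tau$. The parameters may vary with $\tau$, as in [1, Lemma 7].

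Some regularity is needed when counting parameters, because the digits of one real number can encode an entire profile. For the usual conditions, continuity is automatic.

**Definition 2.** A scheme is *convex* if, at every bus, the passing parameters form a convex set for each fixed $Z_i$, and the passing $Z_i$ form an open set for each fixed choice of parameters.

**Lemma 3.** *Consider $q$ sound convex schemes of sizes $(d_t,p_t)$. If each profile in $\mathcal Z$ is accepted by at least one of them, then a sound $(\sum_td_t,\ q+\sum_tp_t)$-scheme covers $\mathcal Z$.*

*Proof.* Parameters that pass for one profile pass on a neighbourhood of it. Hence $\mathcal Z$ has a locally finite partition of unity $(\varphi_a)$ such that fixed parameters $\theta^a$ pass scheme $t(a)$ wherever $\varphi_a>0$. Use the continuous parameters

$$\lambda_t=\sum_{t(a)=t}\varphi_a,\qquad \vartheta_t=\sum_{t(a)=t}\varphi_a\theta^a,$$

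and broadcast the $\lambda_t$. Each bus checks that $\sum_t\lambda_t=1$, and applies test $t$ to $\vartheta_t/\lambda_t$ whenever $\lambda_t>0$. These checks pass by convexity. They are sound because some $\lambda_t$ is positive, and all buses then apply test $t$. ∎

**Remark 1.** The extended-subsystem condition [1, Lemma 13] is a sound convex $(12,0)$-scheme. Its shunt multipliers are private to a bus and can be quantified inside that bus's test. The condition [1, Lemma 7] with a common multiplier is a convex $(0,16)$-scheme. The conic combinations of [1, Corollary 18], for a given phase angle, form a convex $(0,5)$-scheme. Lemma 3 also accounts for choosing among these conditions at each frequency.

### B. Exact Extended-Subsystem Conditions

Let $\mathcal R$ be a totally ordered set of buses. For $m\in\mathcal R$, let $\mathcal C_m$ be the set of buses reachable from $m$ by steps of network distance at most two, visiting only buses $i\in\mathcal R$ with $i\ge m$. The *depth* of the order is the largest number of sets $\mathcal C_m$ that contain one bus.

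**Lemma 4.** *Let $\mathcal R$ have an order of depth $D$, let $\mu\ge0$, and put $H=M^*M-\mu^2I$. There are local tests with at most $32D$ parameters per line that are feasible if and only if $H_{\mathcal R}>0$. They consist of linear equations and $2\times2$ linear matrix inequalities in the parameters. Passing parameters can be chosen continuously in $Z$.*

*Proof.* For each $m\in\mathcal R$, every line with an end in $\mathcal C_m$ carries complex $2\times2$ matrices $X^m_i,V^m_i$ for both of its ends $i$. These are 32 real numbers.

Each bus $i$ on such a line checks that the copies of its own matrices agree, and that $X^m_i=0$ if $i\notin\mathcal C_m$. Reading absent blocks of $X^m$ as zero, it forms $U_i^m=X_i^m+Z_i(Y_NX^m)_i$ and checks

$$
\begin{aligned}
&V_i^m=Z_i^*U_i^m,\\
&U_i^m+(Y_N^*V^m)_i-\mu^2X_i^m=\delta_{im}I_2&&\text{if }i\in\mathcal C_m,\\
&X_m^m>0&&\text{if }i=m .
\end{aligned}\tag{3}
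$$

Together, these checks say that $X^m$ is supported on $\mathcal C_m$, that $(HX^m)_i=\delta_{im}I_2$ there, and that $X_m^m>0$.

Suppose they pass. The matrix $H$ couples only buses at distance at most two. By the definition of $\mathcal C_m$, we therefore have $(HX^m)_i=0$ for every $i\in\mathcal R$ with $i>m$. Thus $(X^l)^*HX^m=0$ for $l>m$, and by Hermitian symmetry for $l<m$. The square matrix $X$ with block columns $X^m$ then satisfies

$$X^*H_{\mathcal R}X=\oplus_mX^m_m>0 .$$

Hence $H_{\mathcal R}>0$.

Conversely, if $H_{\mathcal R}>0$, take $X^m$ to be block column $m$ of $(H_{\mathcal C_m})^{-1}$. This choice passes (3) and is continuous in $Z$.

Finally, if both ends of a line lie in $\mathcal R$, every $\mathcal C_m$ containing the earlier end contains the later one. So each line serves at most $D$ indices $m$. ∎

**Lemma 5.** *Orders of the following depths exist.*

1. *At most $6n$, for a rectangle in a mesh with at most $n$ buses along each side.*
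2. *At most $16(\Delta+1)\sqrt N$, for all the buses of a planar network.*
3. *At most $(\Delta+1)(2\lambda+5)(1+\log_{3/2}N)$, for the buses of a planar network whose distances from a fixed bus lie among $\lambda$ consecutive integers.*

*Proof.* See Appendix A. ∎

**Theorem 6.** *Let the line and shunt admittances be arbitrary, and put $\rho=\lfloor\pi\Delta\kappa\gamma/2\rfloor+1$. There are sound $(d,0)$-schemes, linear in their parameters, as follows.*

1. *On a planar network, $d\le512(\Delta+1)\sqrt N$ covers every profile with $M(Z)$ invertible. On the $n\times n$ mesh, $d\le192n$ does so.*
2. *On a mesh of any size, with $\Delta=4$, $d\le1536\rho$ covers $\mathcal Z(\kappa,\gamma)$.*
3. *On a planar network, $d\le64(\Delta+1)(4\rho+3)(1+\log_{3/2}N)$ covers $\mathcal Z(\kappa,\gamma)$.*

*Proof.* For the first part, apply Lemmas 4 and 5 to the set of all buses with $\mu=0$. The other parts are proved in Appendix B. ∎

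### C. Lower Bounds

**Theorem 7.** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$ be an integer, and let $n\ge32k$, $\gamma\ge C_0k$ and $0<\omega<\infty$. On the uniform $n\times n$ mesh, the inequality*

$$48kd+p\ \ge\ \frac{k(k+1)}2 \tag{4}$$

*holds in each of the following cases.*

1. *A sound $(d,p)$-scheme covers $\mathcal Z(12,\gamma)$.*
2. *A scheme with $d$ bits per line and $p$ broadcast bits, chosen in any way, accepts all of $\mathcal Z(12,\gamma)$ and accepts only profiles satisfying (2).*

The profiles responsible for this bound come from stable grids with devices of low order.

**Corollary 8.** *On the uniform $n\times n$ mesh with $n\ge32k$, take $q$ sound convex schemes at a frequency $0<\omega<\infty$. Suppose*

$$48k\sum_td_t+q+\sum_tp_t<\frac{k(k+1)}2 .$$

*Then there are impedances $Z_i\in\mathbf{RH}_\infty$ of McMillan degree at most two whose profile at $\omega$ is rejected by all $q$ schemes, although*

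$$\|(I+\tau Z_B(s)Y_N(s))^{-1}\|\le C_0k\qquad\text{for all }\operatorname{Re}s\ge0,\ \tau\in[0,1].$$

Both results are proved in Section V. The next one shows that planarity cannot be dropped from the third part of Theorem 6.

**Proposition 9.** *For each $k=2^t$ with $t\ge1$, there are a uniform network with maximum degree four and $O(k^2)$ buses, and a number $\gamma=O(\sqrt k\log k)$, with the following property. At any $0<\omega<\infty$, every sound $(d,p)$-scheme covering $\mathcal Z(12,\gamma)$ satisfies $2kd+p\ge k^2/4$.*

*Proof.* See Appendix E. ∎

### D. Combined Bounds

**Corollary 10.** *Fix $0<\omega<\infty$. Let $d^\star(n,\gamma)$ be the least $d$ for which a sound $(d,0)$-scheme covers $\mathcal Z(12,\gamma)$ on the uniform $n\times n$ mesh. There are absolute constants $c,C>0$ such that, for $n\ge32$ and $\gamma\ge C_0$,*

$$c\min\{n,\gamma\}\le d^\star(n,\gamma)\le C\min\{n,\gamma\}.$$

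*Proof.* Theorem 6 gives the upper bound. Theorem 7 with $k=\lfloor\min\{n/32,\gamma/C_0\}\rfloor$ gives $d^\star\ge(k+1)/96$. ∎

These bounds have several consequences for the design of decentralised conditions.

*1) Conservatism.* On large meshes, $d$ parameters per line can reach all profiles of local loop gain at most 12 down to a margin of order $1/d$, and no further. Non-quadratic tests and full knowledge of the network do not improve this order.

*2) Locality.* The tests need not extend beyond the extended subsystems of [1]. Bus $i$ evaluates (3) using only its own impedance and its incident branches.

*3) Plug-and-play operation.* In the second scheme of Theorem 6, changing one bus impedance alters parameters only within distance $O(\rho)$ of that bus, provided the profile stays in $\mathcal Z(\kappa,\gamma)$. Copying all devices in such a neighbourhood onto each line would take order $\rho^2$ parameters.

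*4) Centralised checks.* With a separate multiplier at every bus, [1, Lemma 7] is a convex $(0,16N)$-scheme. It is exact: take $\Pi^i=\varepsilon I-[I,\,-Z_i]^*[I,\,-Z_i]$ with $\varepsilon>0$ small. By (4), every exact convex scheme with $d=0$ on a uniform mesh needs $p=\Omega(N)$, which is the order of the complete device data.

## V. Case Study

We construct the grids used in Theorem 7. Two distant regions store matrices $A$ and $B$, and the grid closes a feedback loop around $A+B$.

*1) One-Way Wires.* The lines conduct in both directions, but the two voltage components at each bus allow the devices to pass a signal in only one.

Consider a uniform network of maximum degree four. Let $\Lambda$ be the Kronecker product of its graph Laplacian with $I_2$. Take a directed graph with arc weights in $[-3,3]$, and let $T_{\beta\alpha}$ be the weight of the arc $\alpha\to\beta$. The network *hosts* this graph if inserting three buses into each arc gives an induced subgraph of the network, and each inserted bus has degree four in the network.

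Assign $W_i=4e_1e_2^T$ to each vertex of the directed graph. Along an arc of weight $w$, from tail to head, assign

$$\tfrac18e_1e_1^T,\qquad 4w\,e_2e_1^T,\qquad \tfrac18e_2e_2^T .$$

All other buses receive $W_i=0$. Put $W=\oplus_iW_i$ and

$$Z_i(s)=g(s)W_iY_\ell(s)^{-1},\qquad g(s)=-\frac{2\omega s}{(s+\omega)^2}. \tag{5}$$

Each $Z_i$ lies in $\mathbf{RH}_\infty$ and has McMillan degree at most two. We have $g(j\omega)=-1$, and $|g(s)|\le1$ for $\operatorname{Re}s\ge0$. Moreover, $Z_BY_N=gW\Lambda$, and $\|Z_iY_\ell\|\le12$ on this half-plane.

**Lemma 11.** *Let $|g|\le1$ and $h=g^4/(2+g)^2$. Then $I+gW\Lambda$ is invertible if and only if $I-hT$ is. In that case, for an absolute constant $C_1$,*

$$\|(I+gW\Lambda)^{-1}\|\le C_1\big(1+\|(I-hT)^{-1}\|\big).$$

*Proof.* See Appendix C. ∎

Note that $|h|\le1$, and that $h=1$ when $g=-1$.

*2) The Array.* A *tile* is a directed graph on the lattice points $\{1,2,3\}^2$, written as (row, column). Its west and north inputs are $(2,1)$ and $(1,2)$. Its east and south outputs are $(2,3)$ and $(3,2)$. Its arcs depend on two couplings $\sigma,\sigma'$:

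| Arcs | Weight |
|---|---|
| each input to $(2,2)$, and $(2,2)$ to each output | $1$ |
| $(2,1)\to(3,1)$ and $(1,2)\to(1,3)$ | $1$ |
| $(3,1)\to(3,2)$ | $\sigma-1$ |
| $(1,3)\to(2,3)$ | $\sigma'-1$ |

Every path from an input to an output has two arcs. Summing the weights of these paths gives

$$\text{east}=\text{west}+\sigma'\,\text{north},\qquad \text{south}=\text{north}+\sigma\,\text{west}.$$

Let $A,B$ be real symmetric $k\times k$ matrices of norm at most 2, and set

$$P=\begin{bmatrix}A\\I_k\end{bmatrix},\qquad Q=\begin{bmatrix}I_k&B\end{bmatrix},\qquad\text{so that } QP=A+B .$$

Fill $\{1,\dots,6k\}^2$ with a $2k\times2k$ array of tiles, joining adjacent outputs and inputs by arcs of weight one. For $r\le k$, give tile $(r,c)$ the couplings $(\sigma,\sigma')=(P_{cr},0)$, and give tile $(k+r,c)$ the couplings $(0,Q_{rc})$.

For each $r\le k$, add a *return path* of unit-weight lattice arcs with straight segments

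$$
\begin{aligned}
(3k+3r-1,\,6k)&\to(3k+3r-1,\,6k+r)\to(1-r,\,6k+r)\\
&\to(1-r,\,1-r)\to(3r-1,\,1-r)\to(3r-1,\,1).
\end{aligned}
$$

It leads from the east end of tile row $k+r$, over the top of the array, to the west end of tile row $r$. These paths are nested and disjoint. Each has fewer than $21k$ arcs.

Place the lattice point $(u,v)$ at bus $(4(u+k)-2,\,4(v+k)-2)$. For $n\ge32k$, the mesh then hosts the whole directed graph. Write $W(A,B)$ for the resulting matrix $W$, and $Z(A,B)$ for the profile of (5) at $j\omega$.

**Lemma 12.** *There are diagonal matrices $D_1(h),D_2(h)$, with positive integer powers of $h$ on their diagonals, such that the following hold for $|g|\le1$.*

1. *$I+gW(A,B)\Lambda$ is invertible if and only if $I_k-D_1(A+B)D_2$ is.*
2. *$\|(I+gW(A,-A)\Lambda)^{-1}\|\le C_0k$, for an absolute constant $C_0$.*

*Proof.* See Appendix D. ∎

*3) Proof of Theorem 7.* Lemma 12 with $g=-\tau$ gives $Z(A,-A)\in\mathcal Z(12,\gamma)$.

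Let $\mathcal U$ be the square of buses spanned by the top-left $k\times k$ tiles. It has side $12k-3$, so fewer than $48k$ lines leave it. The impedances in $\mathcal U$ depend only on $A$, and those outside depend only on $B$. Call the parameters on the lines leaving $\mathcal U$, together with $\theta_0$, the *interface*.

Suppose $Z(A,-A)$ and $Z(A',-A')$ pass with the same interface. Use the first set of parameters inside $\mathcal U$ and the second outside. In the profile $Z(A,-A')$, every bus then sees data on which its test passes. Hence

$$Z(A,-A')\text{ is accepted.} \tag{6}$$

Let $m=k(k+1)/2$ be the dimension of the space of symmetric matrices, and suppose that (4) fails.

In the first case, the interface of $Z(A,-A)$ is a continuous function on the sphere $\|A\|=1/2$ with fewer than $m$ coordinates. By Theorem 1, it agrees at some $A$ and $-A$. Exchanging them if necessary, assume that $A$ has the eigenvalue $1/2$. By (6), $Z(A,A)$ is accepted. But $I_k-2A$ is singular, so $M(Z(A,A))$ is singular by Lemma 12 with $h=1$. This contradicts soundness.

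In the second case, take a maximal subset of the ball $\|A\|\le2$ with pairwise distances at least one. The unit balls around its points cover that ball, so comparing volumes shows that it has at least $2^m$ points. There are fewer than $2^m$ interfaces. Hence two distinct points $A,A'$ share one, and we may order them so that $\lambda_{\max}(A-A')\ge1$.

For $g=-\tau$ with $0<\tau\le1$, we have $0<h\le1$. The matrix $D_1(A-A')D_2$ is then similar to the symmetric matrix

$$(D_1D_2)^{1/2}(A-A')(D_1D_2)^{1/2}.$$

Its largest eigenvalue is continuous in $\tau$, tends to zero as $\tau\to0$, and is at least one at $\tau=1$. It therefore equals one for some $\tau$. By Lemma 12, the accepted profile $Z(A,-A')$ violates (2), a contradiction. ∎

*4) Proof of Corollary 8.* The first case above shows that no sound scheme violating (4) covers the family $\{Z(A,-A):\|A\|=1/2\}$. By Lemma 3, some member of this family is rejected by all $q$ schemes. Realise it by (5), and apply the second part of Lemma 12 with $\tau g(s)$ in place of $g$. ∎

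## VI. Conclusion

Extended-subsystem tests can reproduce the centralised loci condition on planar grids of bounded degree with $O(\sqrt N)$ parameters per line. On uniform square meshes with local loop gains at most 12, the optimal number of continuously chosen parameters has the order of the smaller of the mesh width and the sensitivity bound.

The constants are large and have not been optimised. The hard devices are synthetic, with impedances of rank at most one. They belong to the black-box class admitted by [1], but the lower bound does not exclude cheaper certificates for a restricted family of inverters. It remains open whether the factor $\log N$ in Theorem 6 is necessary, and what the optimal count is on general networks of bounded degree.

## Appendix

### A. Proof of Lemma 5

*Part 1.* Number the two middle columns of the rectangle first. In each remaining half, number the two middle rows, and then recurse. If fewer than two rows or columns remain, take all of them.

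Different remaining pieces are at distance at least three. So each $\mathcal C_m$ lies in the piece being divided when $m$ was numbered. One round contributes at most $2n+n$ to the depth and at least halves both sides. The total is at most $6n$.

*Part 2.* Start with $\mathcal P$ equal to the set of all buses. Choose a separator of the graph induced on $\mathcal P$, using unit weights. Number all unnumbered buses within distance one of it, and recurse on the two parts.

When a piece $\mathcal P$ is processed, its outside neighbours lie in earlier separators. The newly numbered buses therefore lie in $\mathcal P$. Also, every unnumbered bus is at distance at least two from all earlier separators. A step of length at most two between unnumbered buses therefore cannot leave $\mathcal P$. Thus $\mathcal C_m\subseteq\mathcal P$ for each $m$ numbered at this stage.

A bus belongs to at most one piece at each level. By Theorem 2, the depth is at most

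$$(\Delta+1)\sum_{t\ge0}\sqrt{8(2/3)^tN}\le16(\Delta+1)\sqrt N .$$

*Part 3.* Enlarge the given set $\mathcal R$ by one distance layer on each side, obtaining $\mathcal R^+$. Delete the later layers and contract the earlier ones, if any, to one vertex. The result is planar and has a spanning tree of radius at most $\lambda+2$.

Apply Theorem 2 with unit weights on any $\mathcal P\subseteq\mathcal R^+$ and zero weights elsewhere. It follows that the graph induced on $\mathcal P$ has a separator of size at most $2\lambda+5$.

Now run the procedure of Part 2 in the graph induced on $\mathcal R^+$. It has at most $1+\log_{3/2}N$ levels, each contributing at most $(\Delta+1)(2\lambda+5)$. Every network path of length at most two between buses of $\mathcal R$ lies in $\mathcal R^+$. Restricting the order to $\mathcal R$ therefore gives the stated depth. ∎

### B. Proof of Theorem 6

For $a\in\mathbb Z$, define

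$$\chi_a(t)=\cos\frac{\pi(t-a\rho)}{2\rho}\quad\text{if }|t-a\rho|<\rho,\qquad \chi_a(t)=0\quad\text{otherwise}.$$

On $[a\rho,(a+1)\rho]$, only $\chi_a$ and $\chi_{a+1}$ can be nonzero. They are the cosine and sine of an angle that increases at rate $\delta=\pi/(2\rho)$.

On the mesh, use the functions $\chi_a(u)\chi_b(v)$ of the bus coordinates. On a planar network, use $\chi_a$ of the distance from a fixed bus. In either case we obtain functions $\psi_\alpha$ with

$$\sum_\alpha\psi_\alpha(i)^2=1,\qquad \sum_\alpha\big(\psi_\alpha(i)-\psi_\alpha(l)\big)^2\le\delta^2\quad\text{for adjacent }i,l .$$

Set $\mu=\Delta\kappa\delta$, so that $\mu<1/\gamma$. Each bus checks $\|Z_iY_{il}\|\le\kappa$ on its lines. In addition, the tests of Lemma 4 are run on the support of every $\psi_\alpha$. For $Z\in\mathcal Z(\kappa,\gamma)$ we have $H>0$, so the scheme covers this set.

For soundness, suppose that the tests pass and that $Mv=0$ with $v\ne0$. Then

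$$(M\psi_\alpha v)_i=-\sum_{l\sim i}Z_iY_{il}\big(\psi_\alpha(l)-\psi_\alpha(i)\big)v_l .$$

The Cauchy–Schwarz inequality gives

$$\sum_\alpha\|M\psi_\alpha v\|^2\le\Delta\kappa^2\delta^2\sum_i\sum_{l\sim i}\|v_l\|^2\le\mu^2\|v\|^2 .$$

By Lemma 4, the left side is strictly greater than $\mu^2\sum_\alpha\|\psi_\alpha v\|^2=\mu^2\|v\|^2$. This is a contradiction.

On the mesh, a line meets at most four supports, each a rectangle with sides below $2\rho$. Hence $d\le4\cdot32\cdot12\rho=1536\rho$. On a planar network, a line meets at most two supports, and the third part of Lemma 5 applies with $\lambda=2\rho-1$. ∎

### C. Proof of Lemma 11

At each bus of the subdivided graph, write $W_i=a_ib_i^T$. Take $a_i=e_1$ at the original vertices and at the first inserted bus of each arc, and $a_i=e_2$ at the other two inserted buses. Then $W=\mathbf a\mathbf b^T$ with $\|\mathbf a\|=1$ and $\|\mathbf b\|\le12$. Also $\|\Lambda\|\le8$.

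The matrices $I+gW\Lambda$ and $F=I+g\,\mathbf b^T\Lambda\mathbf a$ have the same determinant. When it is nonzero,

$$(I+gW\Lambda)^{-1}=I-g\,\mathbf aF^{-1}\mathbf b^T\Lambda. \tag{7}$$

Consider an arc of weight $w$ with tail $\alpha$ and inserted buses $1,2,3$. The rows of $F\xi$ at these buses are

$$(1+\tfrac g2)\xi_1-\tfrac g8\xi_\alpha,\qquad \xi_2-4wg\,\xi_1,\qquad (1+\tfrac g2)\xi_3-\tfrac g8\xi_2 .$$

The row at an original vertex $\beta$ is $\xi_\beta-4g\sum\xi_3$, summed over the arcs entering $\beta$.

The submatrix of $F$ on the inserted buses is thus a direct sum of triangular $3\times3$ matrices. Their entries are bounded and their diagonal entries have modulus at least $1/2$. Its inverse is therefore bounded by an absolute constant. Eliminating these buses gives each arc the gain

$$4g\cdot\frac{g/8}{1+g/2}\cdot4wg\cdot\frac{g/8}{1+g/2}=hw .$$

So the Schur complement is $I-hT$, and (1) and (7) complete the proof. ∎

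### D. Proof of Lemma 12

By Lemma 11, it suffices to study $I-hT$.

*Elimination.* Keep the tile inputs and the interior vertices of the return paths. The submatrix on the other vertices is a direct sum, over tiles, of bounded unit triangular matrices of bounded size. Hence (1) applies with an absolute constant. Write the Schur complement as $I-K$.

For $r\le k$, denote the west inputs of tiles $(r,c)$ and $(k+r,c)$ by $x_{r,c}$ and $y_{r,c}$. Denote the north input of tile $(a,c)$ by $z_{a,c}$, and the first interior vertex of return path $r$ by $y_{r,2k+1}$. With $\zeta=h^3$, the matrix $K$ acts by

$$
\begin{aligned}
x_{r,c+1}&\leftarrow\zeta\,x_{r,c},\\
z_{a+1,c}&\leftarrow\zeta\,(z_{a,c}+P_{ca}x_{a,c}),\\
y_{r,c+1}&\leftarrow\zeta\,(y_{r,c}+Q_{rc}z_{k+r,c}),
\end{aligned}
$$

where the term in $P$ is present only for $a\le k$. Each later vertex of return path $r$, ending with $x_{r,1}$, receives $h$ times its predecessor.

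*Slices.* Partition the kept vertices into at most $27k$ *slices*. The tile inputs give the $6k$ slices $x_{\cdot,c}$, $z_{a,\cdot}$ and $y_{\cdot,c}$, where $a,c\le2k$. Split the interior vertices of the return paths into at most $21k$ slices, each with at most one vertex of each path. Let the first vertices form one slice and the last vertices another.

Let $E_{\rm out}$ select this last slice, and let $E_{\rm in}$ select $x_{\cdot,1}$. Then

$$K=K_0+hE_{\rm in}E_{\rm out}^T,$$

where $K_0$ is nilpotent. Put $G_0=(I-K_0)^{-1}$.

*Blocks of $G_0$.* The entries of $G_0$ are sums over directed paths. Write $[\cdot]$ for an indicator. The block from $x_{\cdot,c_0}$ to $z_{a,\cdot}$ has $(c,r)$ entry

$$[c\ge c_0]\,\zeta^{c-c_0}\cdot P_{cr}\cdot[a>r]\,\zeta^{a-r}. \tag{8}$$

The block from $z_{a,\cdot}$ to $y_{\cdot,c_1}$ has $(r,c)$ entry

$$[a\le k+r]\,\zeta^{k+r-a}\cdot Q_{rc}\cdot[c<c_1]\,\zeta^{c_1-c}. \tag{9}$$

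Each of these blocks is $P$ or $Q$ multiplied on both sides by diagonal contractions, so it has norm at most $\sqrt5$.

Every path from an $x$-slice to a $y$-slice meets $z_{k+1,\cdot}$ exactly once. The corresponding block is therefore the product of (9) and (8) with $a=k+1$. Blocks between slices with the same letter are contractions, and travel along the return paths only multiplies coordinates by powers of $h$. All remaining blocks vanish. Thus every block of $G_0$ has norm at most 5.

*Closing the loop.* Take $c_0=1$, $a=k+1$ and $c_1=2k+1$. The powers of $\zeta$ that depend on $c$ cancel in the product of (9) and (8). Its $(r',r)$ entry is

$$\zeta^{2k+r'-1}\,(QP)_{r'r}\,\zeta^{k+1-r}.$$

Including the return paths gives $hE_{\rm out}^TG_0E_{\rm in}=D_1(A+B)D_2$, with $D_1,D_2$ as stated. Since $\det(I-K_0)=1$,

$$\det(I-K)=\det\big(I_k-D_1(A+B)D_2\big).$$

This proves the first part.

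If $B=-A$, then $hE_{\rm out}^TG_0E_{\rm in}=0$, so

$$(I-K)^{-1}=G_0+hG_0E_{\rm in}E_{\rm out}^TG_0 .$$

Each block of this matrix has norm at most $5+25=30$. There are at most $27k$ slices, so $\|(I-K)^{-1}\|\le810k$. Now (1) and Lemma 11 give the second part. ∎

### E. Proof of Proposition 9

*The network.* Take $k$ complete binary trees directed away from their roots and $k$ directed towards their roots. Each has $2k$ leaves, and all their arcs have weight $1/\sqrt2$. Each root has a first and a second subtree.

Let $A,B$ be symmetric $k\times k$ matrices with entries in $[-1,1]$. For each pair $(r,c)$, join a leaf of the first subtree of out-tree $c$ to a leaf of the first subtree of in-tree $r$ by an arc of weight $A_{rc}$, using each leaf once. Join the second subtrees in the same way with weights $B_{rc}$. Finally, join the root of in-tree $r$ to the root of out-tree $r$ by a return path of $t+2$ arcs of weight $\sqrt2$.

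Insert three buses into each arc, and attach two pendant buses to each inserted bus. The resulting network is connected, has $O(k^2)$ buses, and hosts the directed graph. Define $Z(A,B)$ by (5).

*Sensitivity.* The directed graph has $3t+5$ layers arranged in a cycle. The map around the cycle, starting at the roots of the out-trees, is $(A+B)/\sqrt k$. By Lemma 11, $M(Z(A,B))$ is singular whenever this matrix has the eigenvalue one.

Outside the return paths, each map from one layer to the next is a contraction. The return paths have total gain $2\sqrt k$. If $B=-A$, a product of consecutive layer maps vanishes whenever it includes a whole passage from the out-tree roots to the in-tree roots. Any other such product uses each return layer at most once.

Hence $\|T^l\|\le2\sqrt k$ for all $l$, and $T^l=0$ for $l\ge2(3t+5)$. The Neumann series and Lemma 11 give $Z(A,-A)\in\mathcal Z(12,\gamma)$ for some $\gamma=O(\sqrt k\log k)$ independent of $A$.

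*The sphere.* Put $m=k^2/4$. Regard a unit vector $x\in\mathbb R^m$ as a polynomial of degree below $m$. Use its values at $k(k+1)/2$ distinct real points as the upper triangle of a symmetric matrix. At most $m-1$ of these values vanish, so at least $m$ are nonzero. By compactness, the $m$th largest modulus is at least some $\varepsilon>0$ on the whole unit sphere.

Divide the entries by $\varepsilon$ and clip them to $[-1,1]$. The resulting matrix has Frobenius norm at least $k/2$, and hence spectral norm at least $\sqrt k/2$. Scale it down to spectral norm $\sqrt k/2$. This defines a continuous odd map $x\mapsto A(x)$ with entries in $[-1,1]$.

*The cut.* The first subtrees and the arcs between them, with their inserted and pendant buses, are joined to the rest of the network by $2k$ lines. Suppose $2kd+p<m$. By Theorem 1, the interfaces for $A(x)$ and $-A(x)$ agree at some $x$. Choose the sign so that $A=A(x)$ has the eigenvalue $\sqrt k/2$. As in (6), the profile $Z(A,A)$ is accepted. But $M(Z(A,A))$ is singular, which contradicts soundness. ∎
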